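# Contractionals as Beliefs: Natural Contraction, Severe Withdrawal and Ultrametric Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** A contractional $[\beta|\alpha]$ is accepted when $\beta$ is still believed after contraction by $\alpha$. Sauerwald, Kern-Isberner and Beierle use contractionals to state principles of iterated contraction, but keep them outside the belief set. We ask whether they can be beliefs themselves. Call a space of epistemic states with consistent, classically closed belief sets *reflective* if contractionals, freely nested and negated, are believed according to this test, and every sentence not rejected in all states is believed in some state.

We work over a finite signature with at least two variables, and consider iteration principles that constrain, in all states, the propositional beliefs after finitely many contractions. Such a principle holds in some reflective space obeying the AGM postulates on propositional formulas if and only if natural contraction satisfies it on the preorders without ties among non-minimal worlds. Hence the Darwiche–Pearl analogues and independence are admissible, and moderate contraction is not. In these spaces, success and extensionality can hold for all sentences, but inclusion, vacuity and recovery cannot. If instead recovery is weakened to the failure postulate, inclusion, vacuity and success can hold for all sentences. The resulting spaces are, up to duplicate states, exactly the suitably closed families of balls in ultrametric models. We axiomatize their logic and show that it is PSPACE-complete when the signature is part of the input.

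## 1. Introduction

The postulates of Alchourrón, Gärdenfors and Makinson (AGM) [1] govern a single change of belief. Darwiche and Pearl [7] approached sequences of revisions through the conditionals that an agent accepts by the Ramsey test. For contraction, counterparts of their postulates are due to Chopra, Ghose, Meyer and Wong [6] and to Konieczny and Pino Pérez [15]. Sauerwald, Kern-Isberner and Beierle [24] supplied the conditional reading. They use *contractionals* $[\beta|\alpha]$, which go back to Bochman [3] and say that $\beta$ is believed even in the absence of $\alpha$. In these terms they characterize the Darwiche–Pearl analogues, a version of Jin and Thielscher's independence [14], and natural and moderate contraction [20].

Although contractionals are called conditional beliefs in [24], they do not belong to any belief set. An agent cannot deny one or contract by one. Can contractionals be beliefs in the full sense, and what would this mean for iterated contraction?

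For revision, the obstacle is Gärdenfors's triviality theorem [10, 11]. Known responses exclude conditionals from belief sets [18], replace revision by update [12], or deny that belief sets are closed under expansion [13, 21]. Leitgeb [17] classifies the options. None of this settles the case of contraction, because Gärdenfors's argument uses expansions, and a space closed under contraction need not contain them. We borrow his observation that such a test makes the change operator monotone. To our knowledge, it has not been determined which contraction operators survive.

We first keep the AGM postulates for propositional formulas. The test then decides every iteration principle: the admissible ones are those that natural contraction satisfies on tie-free preorders. Earlier work singles out natural change, alone or among a few operators, by imposing iteration postulates [4, 5, 20, 24] (see also [25]). Here no iteration postulate is assumed.

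Second, we determine which basic AGM postulates can be extended to contractionals. Third, we give up recovery. Contraction then becomes the severe withdrawal of Rott and Pagnucco [23], and contractionals acquire truth conditions in the style of Lewis [19], with spheres that are the balls of an ultrametric. The resulting logic is related to comparative similarity logic [26], which Alenda, Olivetti and Schwind [2] axiomatize for distances that need not be symmetric. Esteves [8] axiomatizes a different, graded modal language over ultrametric spaces. These works start from a distance, whereas ours is derived from postulates on belief.

Our contributions, all for the reflective spaces of Section 3, are:

- a characterization of the iteration principles compatible with AGM contraction on propositional formulas (Theorem 4.3);
- three impossibility results that do not assume closure under expansion (Theorem 5.2);
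- an ultrametric characterization of the spaces satisfying inclusion, vacuity, success and failure for all sentences (Theorem 6.5);
- a complete axiomatization of their laws, and its complexity (Theorems 7.1 and 7.2).

Section 2 fixes notation and Section 3 introduces reflective spaces. Sections 4 and 5 treat AGM contraction, and Sections 6 and 7 treat withdrawal. Two longer proofs are in the appendix.

## 2. Background on Preorders and Contraction

Let $\mathcal L$ be the propositional language over a finite signature with at least two variables. Its formulas are called *factual*. We identify each world $\omega\in\Omega$ with its complete conjunction, and write $\mathrm{Mod}(\alpha)$ for the set of models of $\alpha$.

A total preorder on $\Omega$ is identified with the chain $P$ of its non-empty initial segments, called *spheres*. The least sphere is $b(P)$. The set of minimal countermodels of $\alpha$ is $M_P(\alpha)$; it is empty for a tautology. We call $P$ *tie-free* if consecutive spheres differ by exactly one world. The sphere $b(P)$ may have any size.

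### 2.1. Contraction in Epistemic States

Each state $\Psi$ has a deductively closed belief set $\mathrm{Bel}(\Psi)\subseteq\mathcal L$, with models $\mathrm{Mod}(\Psi)$. Throughout, belief sets are consistent. A set of states is *unbiased* [24] if every consistent belief set occurs in it. The AGM postulates are as follows.

- **(C1)** $\mathrm{Bel}(\Psi\div\alpha)\subseteq\mathrm{Bel}(\Psi)$. *(inclusion)*
- **(C2)** If $\alpha\notin\mathrm{Bel}(\Psi)$, then $\mathrm{Bel}(\Psi)\subseteq\mathrm{Bel}(\Psi\div\alpha)$. *(vacuity)*
- **(C3)** If $\alpha\not\equiv\top$, then $\alpha\notin\mathrm{Bel}(\Psi\div\alpha)$. *(success)*
- **(C4)** $\mathrm{Bel}(\Psi)\subseteq\mathrm{Cn}(\mathrm{Bel}(\Psi\div\alpha)\cup\{\alpha\})$. *(recovery)*
- **(C5)** If $\alpha\equiv\beta$, then $\mathrm{Bel}(\Psi\div\alpha)=\mathrm{Bel}(\Psi\div\beta)$. *(extensionality)*
- **(C6)** $\mathrm{Bel}(\Psi\div\alpha)\cap\mathrm{Bel}(\Psi\div\beta)\subseteq\mathrm{Bel}(\Psi\div(\alpha\wedge\beta))$.
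- **(C7)** If $\beta\notin\mathrm{Bel}(\Psi\div(\alpha\wedge\beta))$, then $\mathrm{Bel}(\Psi\div(\alpha\wedge\beta))\subseteq\mathrm{Bel}(\Psi\div\beta)$.

**Proposition 2.1** ([15]). *An operator satisfies (C1)–(C7) if and only if each state $\Psi$ has a total preorder $P_\Psi$ with $b(P_\Psi)=\mathrm{Mod}(\Psi)$ and $\mathrm{Mod}(\Psi\div\alpha)=\mathrm{Mod}(\Psi)\cup M_{P_\Psi}(\alpha)$ for all $\alpha$.*

Postulates (C1)–(C4) already give the following.

> $(\star)$ If $\alpha$ is a tautology or is not believed, then $\mathrm{Mod}(\Psi\div\alpha)=\mathrm{Mod}(\Psi)$. Otherwise contraction adds a non-empty set of countermodels of $\alpha$ to $\mathrm{Mod}(\Psi)$. In particular, $\mathrm{Mod}(\Psi\div\neg\omega)=\mathrm{Mod}(\Psi)\cup\{\omega\}$.

*Natural contraction* [20] and *severe withdrawal* [22, 23] act on preorders by
$$P\div_{\rm nc}\alpha=\{S\cup M_P(\alpha):S\in P\},\qquad P\div_{\rm sw}\alpha=\{S\in P:S\not\subseteq\mathrm{Mod}(\alpha)\},$$
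except that $P\div_{\rm sw}\alpha=P$ for a tautology. Natural contraction preserves tie-freeness.

### 2.2. Iteration Principles

For a finite, possibly empty sequence $\sigma$ of formulas, $\Psi\div\sigma$ denotes successive contraction. An *observation* is a statement "$\gamma\in\mathrm{Bel}(\Psi\div\sigma)$", where $\gamma$ and $\sigma$ are fixed and factual and $\Psi$ is a variable.

**Definition 2.2.** An *iteration principle* is a set of finite Boolean combinations of observations. An operator *satisfies* it if every member holds for every state $\Psi$.

Since $\Omega$ is finite, this covers (C1)–(C7) and the iteration postulates of [24], and it puts no bound on the number of steps. Relational postulates are covered because $\omega_1\le_\Psi\omega_2$ holds exactly when $\neg\omega_1\notin\mathrm{Bel}(\Psi\div(\neg\omega_1\wedge\neg\omega_2))$.

We recall the relational forms from [24]. Write $\le$ and $\le'$ for the preorders before and after contraction by $\alpha$, and let $\omega_1\not\models\alpha$ and $\omega_2\models\alpha$.

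- **(IC1), (IC2)** $\le$ and $\le'$ agree on the models, respectively the countermodels, of $\alpha$.
- **(IC3)** If $\omega_1<\omega_2$, then $\omega_1<'\omega_2$.
- **(IC4)** If $\omega_1\le\omega_2$, then $\omega_1\le'\omega_2$.
- **(IC$_{\rm ind}$)** If $\omega_2\notin\mathrm{Mod}(\Psi)$ and $\omega_1\le\omega_2$, then $\omega_1<'\omega_2$. *(independence)*
- **(IC$_{\rm mc}$)** If $\omega_2\notin\mathrm{Mod}(\Psi\div\alpha)$, then $\omega_1<'\omega_2$. *(moderate contraction)*

## 3. Contractionals in the Belief Set

### 3.1. Reflective Spaces

Let $\mathcal L^+$ be the closure of $\mathcal L$ under the Boolean connectives and the binary connective $[\cdot|\cdot]$. On $\mathcal L^+$, $\mathrm{Cn}$ is classical consequence with contractionals treated as atoms. A *theory* is a consistent set closed under $\mathrm{Cn}$.

A *space* consists of a non-empty set $\mathcal E$ of states, a theory $\mathrm{Th}(\Psi)\subseteq\mathcal L^+$ for each state, and an operator $\div:\mathcal E\times\mathcal L^+\to\mathcal E$. Its *laws* are the members of $\Lambda=\bigcap_\Psi\mathrm{Th}(\Psi)$. Its *factual part* has the belief sets $\mathrm{Bel}(\Psi)=\mathrm{Th}(\Psi)\cap\mathcal L$ and takes only factual inputs.

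**Definition 3.1.** A space is *reflective* if it satisfies the following two postulates.

- **(CT)** $[\beta|\alpha]\in\mathrm{Th}(\Psi)$ if and only if $\beta\in\mathrm{Th}(\Psi\div\alpha)$.
  *Explanation:* This is the test of [24], with acceptance read as belief.
- **(Acc)** If $\neg\varphi\notin\Lambda$, then $\varphi\in\mathrm{Th}(\Psi)$ for some $\Psi$.
  *Explanation:* Any sentence consistent with the laws can be believed.

Postulate (Acc) is a single-sentence counterpart of unbiasedness. It identifies the laws with the sentences whose negation is never believed, which is Gärdenfors's notion of validity [9]. It holds whenever sentences have truth conditions and complete information is a possible state. Without it, one could simply add the accepted contractionals to each belief set as inert atoms. It also sets aside the introspective reading, on which a contractional merely reports the agent's own dispositions.

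We will consider the following postulates, with $\alpha,\beta$ ranging over $\mathcal L^+$.

- **(C1⁺)** $\mathrm{Th}(\Psi\div\alpha)\subseteq\mathrm{Th}(\Psi)$.
- **(C2⁺)** If $\alpha\notin\mathrm{Th}(\Psi)$, then $\mathrm{Th}(\Psi)\subseteq\mathrm{Th}(\Psi\div\alpha)$.
- **(C3⁺)** If $\alpha\notin\Lambda$, then $\alpha\notin\mathrm{Th}(\Psi\div\alpha)$.
- **(C4⁺)** $\mathrm{Th}(\Psi)\subseteq\mathrm{Cn}(\mathrm{Th}(\Psi\div\alpha)\cup\{\alpha\})$.
- **(C5⁺)** If $(\alpha\leftrightarrow\beta)\in\Lambda$, then $\mathrm{Th}(\Psi\div\alpha)=\mathrm{Th}(\Psi\div\beta)$.
- **(F⁺)** If $\alpha\in\Lambda$, then $\mathrm{Th}(\Psi)\subseteq\mathrm{Th}(\Psi\div\alpha)$.

The last one, *failure*, is recovery restricted to laws.

### 3.2. Limit States

Fix a reflective space. Call $T\subseteq\mathcal L^+$ a *limit state* if for every finite $F\subseteq\mathcal L^+$ there is a state $\Psi$ with $\mathrm{Th}(\Psi)\cap F=T\cap F$. Put
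$$T\div\alpha=\{\beta:[\beta|\alpha]\in T\},\qquad \mathrm{Mod}(T)=\{\omega:\neg\omega\notin T\}.$$
Each $\mathrm{Th}(\Psi)$ is a limit state, and $\mathrm{Th}(\Psi)\div\alpha=\mathrm{Th}(\Psi\div\alpha)$ by (CT). The operation is *monotone*: $T\subseteq U$ implies $T\div\alpha\subseteq U\div\alpha$.

**Lemma 3.2.** *In a reflective space the following hold.*

*(a) If a finite Boolean combination of statements $\varphi\in\mathrm{Th}(\Psi\div\sigma)$ holds for all states, then it holds for all limit states.*

*(b) Limit states are theories that include $\Lambda$, and they are closed under $\div$.*

*(c) Every maximal theory that includes $\Lambda$ is a limit state.*

*Proof.* (a) We have $\varphi\in T\div\alpha_1\div\dots\div\alpha_k$ exactly when $[\dots[\varphi|\alpha_k]\dots|\alpha_1]\in T$. So the combination depends on finitely many memberships, and some state agrees with $T$ on all of them.

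(b) By compactness, being a theory that includes $\Lambda$ is a set of conditions as in (a). If $\Psi$ agrees with $T$ on $\{[\varphi|\alpha]:\varphi\in F\}$, then $\Psi\div\alpha$ agrees with $T\div\alpha$ on $F$.

(c) Let $m$ be such a theory and let $F$ be finite. Conjoin the members of $F\cap m$ with the negations of the members of $F\setminus m$. This conjunction lies in $m$, so its negation is not a law. By (Acc) some state believes it, and that state agrees with $m$ on $F$. ∎

We call the theories in (c) *points*. Every limit state, and also $\Lambda$, is the intersection of the points that include it. By (a), iteration principles, property $(\star)$ and each of (C1⁺)–(C5⁺) and (F⁺) pass from states to limit states. We use this without further comment.

## 4. Iteration Principles in Reflective Spaces

### 4.1. Natural Contraction Is Attainable

The following construction evaluates contraction point by point, as in the semantics of update [12].

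**Proposition 4.1.** *Let $\mathcal P$ be the set of all total preorders, or the set of tie-free ones. There is a finite reflective space satisfying (C3⁺) and (C5⁺), with a surjection $\pi$ onto $\mathcal P$, such that $\mathrm{Mod}(\Psi)=b(\pi(\Psi))$ and $\pi(\Psi\div\alpha)=\pi(\Psi)\div_{\rm nc}\alpha$ for all factual $\alpha$.*

*Proof.* Say that $Q$ *extends* $P$ if $P=\{S\in Q:S\supseteq b(P)\}$. This relation is transitive.

Suppose that $Q$ extends $P$. If $b(P)$ contains a countermodel of $\alpha$, then $M_P(\alpha)$ and $M_Q(\alpha)$ both lie in $b(P)$. Otherwise they are equal. In either case
$$b(P)\cup M_Q(\alpha)=b(P)\cup M_P(\alpha).\tag{1}$$
Consequently $Q\div_{\rm nc}\alpha$ extends $P\div_{\rm nc}\alpha$.

Let $X$ consist of the $x\in\mathcal P$ for which $b(x)$ is a singleton, and let $X_P$ consist of those that extend $P$. Then $\bigcup_{x\in X_P}b(x)=b(P)$ for every $P\in\mathcal P$.

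We define truth sets $\|\varphi\|\subseteq X$ by recursion. A variable is true at $x$ if it is true in the world in $b(x)$. The Boolean connectives are classical, and
$$\|[\beta|\alpha]\|=\{x:f(x,\alpha)\subseteq\|\beta\|\}.$$
Here $f(x,\alpha)=X_{x\div_{\rm nc}\alpha_0}$ if $\|\alpha\|=\|\alpha_0\|$ for a factual $\alpha_0$, which is then unique up to equivalence. If there is no such $\alpha_0$, then $f(x,\alpha)=X$.

The states are the pairs $(P,Y)$ with $P\in\mathcal P$, $Y\subseteq X_P$ and $\bigcup_{x\in Y}b(x)=b(P)$. Put $\pi(P,Y)=P$ and $\mathrm{Th}(P,Y)=\{\varphi:Y\subseteq\|\varphi\|\}$. Define
$$(P,Y)\div\alpha=(P',Y'),\qquad Y'=\bigcup_{x\in Y}f(x,\alpha),$$
where $P'=P\div_{\rm nc}\alpha_0$ in the first case above and $P'=\{\Omega\}$ in the second.

The result is a state. This is clear in the second case. In the first, $Y'\subseteq X_{P'}$ because contraction preserves extension, and by (1)
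$$\bigcup_{y\in Y'}b(y)=\bigcup_{x\in Y}\big(b(x)\cup M_x(\alpha_0)\big)=b(P)\cup M_P(\alpha_0)=b(P').$$

Postulate (CT) holds by the definition of $Y'$. Each $(x,\{x\})$ is a state, so the laws are the sentences true throughout $X$. This gives (Acc) and (C5⁺). If $\|\alpha\|\ne X$, then $Y'\not\subseteq\|\alpha\|$ in both cases, which gives (C3⁺). ∎

### 4.2. Natural Contraction Is Unavoidable

**Proposition 4.2.** *Suppose that the factual part of a reflective space satisfies (C1)–(C4). For every tie-free $P$ there is a limit state $T$ such that $\mathrm{Mod}(T\div\sigma)=b(P\div_{\rm nc}\sigma)$ for all sequences $\sigma$ of factual formulas.*

*Proof.* A *ladder for $P$* is a sequence $T_0\subseteq\dots\subseteq T_k$ of limit states with $\{\mathrm{Mod}(T_j):j\le k\}=P$. Its last member satisfies $\mathrm{Mod}(T_k)=b(P)$.

*Every tie-free $P$ has a ladder.* We use induction on the number of spheres. For $P=\{\Omega\}$, contract any state successively by $\neg\omega$ for all $\omega\in\Omega$.

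Otherwise let $T_0,\dots,T_k$ be a ladder for $P\setminus\{b(P)\}$, and choose $\omega\in b(P)$. Since $\neg\omega\notin T_k$, there is a point $m\supseteq T_k\cup\{\omega\}$. Let $\sigma$ list the formulas $\neg\omega'$ for $\omega'\in b(P)$. By monotonicity,
$$T_0\div\sigma\subseteq\dots\subseteq T_k\div\sigma\subseteq m\div\sigma.$$
By $(\star)$, we have $\mathrm{Mod}(T_j\div\sigma)=\mathrm{Mod}(T_j)$ and $\mathrm{Mod}(m\div\sigma)=b(P)$. So this is a ladder for $P$.

*If $(T_j)$ is a ladder for a tie-free $P$, then $(T_j\div\alpha)$ is a ladder for $P\div_{\rm nc}\alpha$.* The inclusions persist by monotonicity. It remains to show that
$$\mathrm{Mod}(T_j\div\alpha)=\mathrm{Mod}(T_j)\cup M_P(\alpha).$$
If $\alpha$ is a tautology or $\alpha\notin T_j$, then $M_P(\alpha)\subseteq\mathrm{Mod}(T_j)$, and $(\star)$ gives the equation.

Otherwise let $\mathrm{Mod}(T_i)$ be the least sphere containing a countermodel of $\alpha$. Then $i<j$, and this sphere is not $b(P)$. By tie-freeness it contains exactly one countermodel $\omega$, so $M_P(\alpha)=\{\omega\}$. Monotonicity and $(\star)$ yield
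$$\mathrm{Mod}(T_j\div\alpha)\subseteq\mathrm{Mod}(T_i\div\alpha)=\mathrm{Mod}(T_i).$$
Contracting $T_j$ adds a non-empty set of countermodels, and by this inclusion that set is $\{\omega\}$.

Natural contraction preserves tie-freeness, so the second claim can be iterated along any $\sigma$. The last member of a ladder for $P$ is therefore as required. ∎

### 4.3. Characterization Theorem

**Theorem 4.3.** *For an iteration principle $\Pi$, the following statements are equivalent.*

*(a) Some reflective space has a factual part satisfying (C1)–(C4) and $\Pi$.*

*(b) Natural contraction on the tie-free preorders satisfies $\Pi$.*

*(c) Some finite reflective space satisfying (C3⁺) and (C5⁺) has an unbiased factual part satisfying (C1)–(C7) and $\Pi$.*

*Proof.* *From (a) to (b).* By Lemma 3.2(a), $\Pi$ holds at every limit state. By Proposition 4.2, every tie-free preorder yields the same observations as some limit state.

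*From (b) to (c).* Apply Proposition 4.1 to the tie-free preorders. Each state $\Psi$ yields the same observations as $\pi(\Psi)$, so $\Pi$ holds. Proposition 2.1 gives (C1)–(C7). The space is unbiased because every non-empty set of worlds is the least sphere of a tie-free preorder.

*From (c) to (a).* This is immediate. ∎

Call a principle *admissible* if it meets these conditions. By (b), any union of admissible principles is admissible, so there is a strongest one. The theorem concerns principles imposed on all states. It does not say that each individual state contracts naturally.

**Corollary 4.4.**

*(a) The postulates (IC1)–(IC4) and (IC$_{\rm ind}$) are jointly admissible, and (IC$_{\rm mc}$) is not admissible.*

*(b) Suppose that the factual part of a reflective space satisfies (C1)–(C7), and that $P_{\Psi\div\alpha}$ depends only on $P_\Psi$ and the factual input $\alpha$. Then every tie-free preorder occurs, and on these preorders the operator is natural contraction.*

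*Proof.* (a) Natural contraction only moves the minimal countermodels to the bottom, so it satisfies (IC1)–(IC4). In a tie-free preorder, the premises of (IC$_{\rm ind}$) imply $\omega_1<\omega_2$, and (IC3) applies.

For (IC$_{\rm mc}$), take a linear order beginning with $u_1<u_2<u_3<u_4$ and contract by $\neg u_3\wedge\neg u_4$. Natural contraction keeps $u_2$ below $u_4$, whereas (IC$_{\rm mc}$) demands the reverse.

(b) Given a tie-free $P$ and $\alpha$, take $T$ from Proposition 4.2. Finitely many observations determine $P_\Psi$ and $P_{\Psi\div\alpha}$. A state that agrees with $T$ on these has $P_\Psi=P$ and $P_{\Psi\div\alpha}=P\div_{\rm nc}\alpha$. ∎

## 5. The AGM Postulates for Contractionals

By Proposition 4.1, success and extensionality can hold for all sentences. We now show that none of the other three postulates among (C1)–(C5) can.

**Lemma 5.1.** *Suppose that the factual part of a reflective space satisfies (C1)–(C4). If limit states $T_1,T_2$ are included in a limit state $T$, then $\mathrm{Mod}(T_1)$ and $\mathrm{Mod}(T_2)$ are comparable under inclusion.*

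*Proof.* Otherwise choose $u\in\mathrm{Mod}(T_1)\setminus\mathrm{Mod}(T_2)$ and $v\in\mathrm{Mod}(T_2)\setminus\mathrm{Mod}(T_1)$. Neither $T_i$ contains $\beta=\neg u\wedge\neg v$. Monotonicity and $(\star)$ give $\mathrm{Mod}(T\div\beta)\subseteq\mathrm{Mod}(T_1)\cap\mathrm{Mod}(T_2)$. Thus $\beta\in T\div\beta$, contrary to (C3). ∎

**Theorem 5.2.** *A reflective space whose factual part satisfies (C1)–(C4) violates each of (C1⁺), (C2⁺) and (C4⁺), already for a factual input.*

*Proof.* Fix distinct worlds $u,v,w$. By (C3), $\neg u$ is not a law, so some point $m_0$ contains $u$. The limit states $m_0\div\neg v$ and $m_0\div\neg w$ have the incomparable model sets $\{u,v\}$ and $\{u,w\}$. By Lemma 5.1, they are not both included in $m_0$.

*Inclusion.* This contradicts (C1⁺) directly.

*Recovery.* Assume (C4⁺), and let $\alpha$ be $\neg v$ or $\neg w$. The set $\mathrm{Cn}((m_0\div\alpha)\cup\{\alpha\})$ is consistent, since $u\in\mathrm{Mod}(m_0\div\alpha)$. It includes $m_0$ by (C4⁺), so it equals $m_0$ by maximality. Hence $m_0\div\alpha\subseteq m_0$ for both choices of $\alpha$, a contradiction.

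*Vacuity.* Assume (C2⁺). Put $T=m_0\div\neg v$ and $U=T\div\neg w$, with model sets $\{u,v\}$ and $\{u,v,w\}$. Choose a point $m_1\supseteq U\cup\{u\}$ and then a point $m\supseteq m_1\div\neg v$. Since $\neg v\notin U$, (C2⁺) and monotonicity give
$$U\subseteq U\div\neg v\subseteq m_1\div\neg v\subseteq m.$$

We claim that $T\cup\{\neg[\beta|\neg w]:\beta\notin m\}$ is consistent. If not, there are $\beta_1,\dots,\beta_r\notin m$ such that every point including $T$ contains some $[\beta_i|\neg w]$. Let $\beta=\bigvee_i\beta_i$. Contractions of points are theories, so all these points contain $[\beta|\neg w]$. Hence $T$ does too, and $\beta\in U\subseteq m$. This is impossible, because $m$ is maximal and contains no $\beta_i$.

Extend the consistent set to a point $m_2$. Then $m_2\div\neg w\subseteq m$, and its model set is $\{u,w\}$ or $\{v,w\}$. But $m$ also includes $m_1\div\neg v$, whose model set is $\{u,v\}$. This contradicts Lemma 5.1. ∎

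## 6. Contractionals without Recovery

**Definition 6.1.** A *withdrawal space* is a reflective space satisfying (C1⁺), (C2⁺), (C3⁺) and (F⁺).

### 6.1. Severe Withdrawal

The definition contains no supplementary postulate and no iteration postulate. Both kinds follow from it.

**Lemma 6.2.** *Let $T$ be a limit state of a withdrawal space.*

*(a) If $\alpha\in\Lambda$, then $T\div\alpha=T$. Otherwise $T\div\alpha$ is the greatest limit state that is included in $T$ and omits $\alpha$.*

*(b) The limit states included in $T$ form a chain.*

*(c) $T\div\alpha\div\beta=(T\div\alpha)\cap(T\div\beta)$.*

*Proof.* (a) The first statement is (C1⁺) with (F⁺). If $\alpha\notin\Lambda$, then $T\div\alpha$ is included in $T$ and omits $\alpha$. If $U\subseteq T$ omits $\alpha$, then $U\subseteq U\div\alpha\subseteq T\div\alpha$.

(b) Suppose that $U_1,U_2\subseteq T$, $\alpha\in U_1\setminus U_2$ and $\beta\in U_2\setminus U_1$. Both omit $\alpha\wedge\beta$, which is therefore not a law. By (a), both are included in $T\div(\alpha\wedge\beta)$. This set then contains $\alpha\wedge\beta$, contrary to (C3⁺).

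(c) If $\alpha$ or $\beta$ is a law, use (a). Otherwise, by (a) and (b), each side is the greatest limit state included in $T$ that omits both $\alpha$ and $\beta$. ∎

**Corollary 6.3.** *If the only factual laws of a withdrawal space are tautologies, then its factual part is iterated severe withdrawal.*

*Proof.* Let $P_T$ consist of the sets $\mathrm{Mod}(U)$ for limit states $U\subseteq T$. It is a chain with least member $\mathrm{Mod}(T)$. Its largest member is $\Omega$, by (C3⁺) applied to each $\neg\omega$. For a non-tautological factual $\alpha$, we have $U\subseteq T\div\alpha$ exactly when $U\subseteq T$ and $\alpha\notin U$. Hence $P_{T\div\alpha}=P_T\div_{\rm sw}\alpha$. For a tautology, $T\div\alpha=T$. ∎

By Lemma 6.2, $T\div\alpha\div\beta=T\div\beta$ whenever $\alpha\models\beta$ and $\beta\notin\Lambda$. Apart from the proviso on $\beta$, this is the postulate (IC2$_{\rm sa}$), which is shown in [24] to be incompatible with AGM contraction.

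### 6.2. Ultrametric Characterization

An *ultrametric model* is a non-empty metric space $(X,d)$ satisfying $d(x,z)\le\max(d(x,y),d(y,z))$, with a world assigned to each element. Its *balls* are the sets $B(x,r)=\{y:d(x,y)\le r\}$ for $0\le r\le\infty$. Every element of a ball is a centre of it, and balls that meet are nested.

Truth sets $\|\varphi\|$ are classical for variables and Boolean connectives. If $\|\alpha\|=X$, then $\|[\beta|\alpha]\|=\|\beta\|$. Otherwise,
$$x\in\|[\beta|\alpha]\|\iff\text{some ball containing }x\text{ is included in }\|\beta\|\text{ but not in }\|\alpha\|.$$

**Definition 6.4.** A *ball space* is a family $\mathcal B$ of balls of an ultrametric model such that:

1. every non-empty truth set includes a member of $\mathcal B$;
2. if $D\in\mathcal B$ and $\|\alpha\|\ne X$, there is a least ball that includes $D$ and is not included in $\|\alpha\|$, and it belongs to $\mathcal B$.

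This least ball is $D\div\alpha$. If $\|\alpha\|=X$, then $D\div\alpha=D$. We put $\mathrm{Th}(D)=\{\varphi:D\subseteq\|\varphi\|\}$.

For instance, the family of all balls of a finite model is a ball space.

**Theorem 6.5.** *A space is a withdrawal space if and only if it has a map $h$ onto a ball space such that $\mathrm{Th}(h(\Psi))=\mathrm{Th}(\Psi)$ and $h(\Psi\div\alpha)=h(\Psi)\div\alpha$ for all $\Psi$ and all $\alpha\in\mathcal L^+$.*

*Proof.* *From ball spaces to withdrawal spaces.* It suffices to check the postulates in a ball space. By condition 1, its laws are the sentences true throughout $X$, and (Acc) holds. Postulates (C1⁺)–(C3⁺) and (F⁺) are immediate, as is (CT) when $\|\alpha\|=X$.

Let $\|\alpha\|\neq X$. If $D\div\alpha\subseteq\|\beta\|$, then this ball witnesses $[\beta|\alpha]$ at every $x\in D$. Conversely, suppose that every $x\in D$ has a witnessing ball $E_x$. If some $E_x$ includes $D$, then $D\div\alpha\subseteq E_x\subseteq\|\beta\|$. Otherwise every $E_x$ lies in $D$. Then $D\subseteq\|\beta\|$ and $D\not\subseteq\|\alpha\|$, so $D\div\alpha=D\subseteq\|\beta\|$.

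*From withdrawal spaces to ball spaces.* Let $X$ be the set of points, and assign to each point the world it contains.

The set $\Lambda$ is a limit state: given a finite $F$, contract any state successively by the members of $F\setminus\Lambda$. The union of a non-empty chain of limit states is also a limit state, since on each finite set it agrees with a member of the chain. So by Lemma 6.2(b), for any points $m,m'$ there is a greatest limit state $m\sqcap m'$ included in both.

Enumerate $\mathcal L^+$ as $\varphi_1,\varphi_2,\dots$ and put
$$\delta(T)=\sum_{i\,:\ \varphi_i\notin T,\ \neg\varphi_i\notin T}2^{-i},\qquad d(m,m')=\delta(m\sqcap m').$$
On theories, $\delta$ is strictly decreasing under inclusion and vanishes exactly on the maximal ones. Thus $d$ is symmetric, and $d(m,m')=0$ exactly when $m=m'$. The sets $m\sqcap m'$ and $m'\sqcap m''$ are comparable, as both lie in $m'$. The smaller is included in $m\sqcap m''$, which gives the ultrametric inequality.

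For a limit state $T$, let $|T|$ be the set of points including $T$. If $m\in|T|$, then $T$ is comparable with every $m\sqcap m'$. Hence $d(m,m')\le\delta(T)$ exactly when $T\subseteq m'$, that is,
$$|T|=B(m,\delta(T)).\tag{2}$$

*Claim.* If $\alpha\notin\Lambda$, then $|T\div\alpha|$ is the least ball that includes $|T|$ and contains a point omitting $\alpha$.

It is such a ball by (2), (C1⁺) and (C3⁺). If $\alpha\notin T$, it equals $|T|$ and is therefore least. Otherwise let a ball $E\supseteq|T|$ contain a point $m'$ omitting $\alpha$, and choose $m\in|T|$. The limit state $U=m\sqcap m'$ omits $\alpha$ and is comparable with $T$, so $U\subseteq T$. Lemma 6.2(a) gives $U\subseteq T\div\alpha$. Therefore
$$|T\div\alpha|\subseteq|U|=B(m,d(m,m'))\subseteq E,$$
which proves the claim.

We now show by induction that $\|\varphi\|=\{m:\varphi\in m\}$. Only the case $[\beta|\alpha]$ needs attention. If $\alpha\in\Lambda$, then $\|\alpha\|=X$ and $m\div\alpha=m$, as required. Otherwise apply the claim to $T=m$. It shows that $[\beta|\alpha]$ is true at $m$ exactly when $|m\div\alpha|\subseteq\|\beta\|$, that is, when $\beta\in m\div\alpha$.

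Put $h(\Psi)=|\mathrm{Th}(\Psi)|$. This map preserves theories. Its image satisfies condition 1 by (Acc). The claim and Lemma 6.2(a) give condition 2 and show that $h$ commutes with contraction. ∎

### 6.3. A Withdrawal Space on the Total Preorders

Take a set of finite sequences, none a proper prefix of another. Its *prefix ultrametric* puts distinct sequences at distance $2^{-l}$, where $l$ is the length of their longest common prefix. The balls are the non-empty sets consisting of all members with a given prefix.

**Proposition 6.6.** *There is an unbiased withdrawal space whose states are exactly the total preorders on $\Omega$, in which $\mathrm{Mod}(P)=b(P)$ and $P\div\alpha=P\div_{\rm sw}\alpha$ for factual $\alpha$.*

*Proof.* Take $X$ and $X_P$ from the proof of Proposition 4.1, for all total preorders. List the spheres of each $x\in X$ from $\Omega$ downwards and use the prefix ultrametric. The balls are the sets $X_P$, and they form a ball space. The worlds occurring in $X_P$ are those of $b(P)$. If $X_Q\supseteq X_P$, then $P$ and $Q$ have a common extension and $b(Q)\supseteq b(P)$, so $P$ extends $Q$. Thus $P\mapsto X_P$ is injective, and $X_P\div\alpha=X_{P\div_{\rm sw}\alpha}$ for factual $\alpha$. ∎

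**Example 6.7.** Let $p$ say that the tram is running and $q$ that the library is open. Consider the state with spheres $\Omega\supset\mathrm{Mod}(q)\supset\mathrm{Mod}(p\wedge q)$. It believes $[q|p]$ and $\neg[p|q]$. After contraction by $p$ it still believes both, although it has no opinion on $p$. Contraction by the sentence $[q|p]$ leads to the state $\{\Omega\}$, which believes neither $[q|p]$ nor its negation.

There is no conflict with Gärdenfors's theorem. By Lemma 6.2(b), the expansions of $\Lambda$ by $p$, by $q$ and by $p\wedge q$ cannot all be states of this space.

## 7. The Logic of Withdrawal Spaces

Let **W** be the system with all classical tautologies, modus ponens, the rule "from $\beta$ infer $[\beta|\alpha]$", and the following axioms.

- **(A1)** $[\beta\to\gamma|\alpha]\to([\beta|\alpha]\to[\gamma|\alpha])$
- **(A2)** $[\beta|\alpha]\to\beta$
- **(A3)** $[\beta|\gamma]\to([\alpha|\gamma]\vee[\beta|\alpha])$
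- **(A4)** $[\alpha|\alpha]\to[\alpha|\gamma]$
- **(A5)** $([\alpha|\alpha]\wedge\beta)\to[\beta|\alpha]$
- **(A6)** $[\,[\gamma|\beta]\,|\alpha]\leftrightarrow([\gamma|\beta]\wedge[\gamma|\alpha])$
- **(A7)** $\neg[\alpha|\alpha]\to[\,\neg[\alpha|\alpha]\,|\gamma]$

*Explanation:* The sentence $[\alpha|\alpha]$ says that $\alpha$ is a law. Axiom (A6) is the iteration law of Lemma 6.2(c).

**Theorem 7.1.** *For $\varphi\in\mathcal L^+$, the following statements are equivalent.*

*(a) $\varphi$ is provable in* **W**.

*(b) $\varphi$ is a law of every withdrawal space.*

*(c) $\varphi$ is true throughout every ultrametric model.*

*(d) $\varphi$ is true throughout every finite ultrametric model.*

**Theorem 7.2.** *When the signature is part of the input, provability in* **W** *is PSPACE-complete. It is PSPACE-hard already for nesting depth two, with $\alpha$ a literal in every contractional $[\beta|\alpha]$.*

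Both proofs are in Appendix A.

## 8. Conclusion and Future Work

We have found two ways for contractionals to be beliefs in a reflective space. One keeps AGM contraction on factual formulas. It must give up inclusion, vacuity and recovery for the full language, and it admits exactly the iteration principles of natural contraction on tie-free preorders. The other keeps inclusion, vacuity, success and failure for the full language. It leads to severe withdrawal and ultrametric truth conditions.

We have not axiomatized the laws common to the reflective spaces of the first kind. We also leave open which iteration principles remain admissible if every total preorder, including those with ties, must occur as a state. By Proposition 4.1, these include all principles that natural contraction satisfies on arbitrary preorders.

## Appendix A. Full Proofs

We use the canonical model method, as in [2, 19], and Ladner's approach to complexity [16].

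Fix $\varphi$, and let $\Gamma$ consist of its subformulas and their negations. A *type* is a subset of $\Gamma$ that contains exactly one of $\psi,\neg\psi$ for each subformula $\psi$ and respects the Boolean connectives.

A *branch* is a sequence $t_0\subsetneq\dots\subsetneq t_k$ of subsets of $\Gamma$ such that $t_k$ is a type and, for each subformula $[\beta|\alpha]$,
$$[\beta|\alpha]\in t_k\iff(\alpha\in t_0\text{ and }\beta\in t_k)\ \text{ or }\ (\beta\in t_j\text{ and }\alpha\notin t_j\text{ for some }j).\tag{3}$$
No type properly includes another, so no branch is a proper prefix of another.

A *tree with root $t_0$* is a non-empty set $Z$ of branches starting with $t_0$ that has the following property. For every non-empty prefix $(t_0,\dots,t_j)$ of a member of $Z$, the set $t_j$ is the intersection of the last entries of the members extending that prefix.

**Lemma A.1.** *If $\varphi$ is true somewhere in an ultrametric model, then there is a tree whose root omits $\neg\varphi$. If there is such a tree, then $\varphi$ is true somewhere in a finite ultrametric model.*

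*Proof.* For a ball $D$, put $t(D)=\{\psi\in\Gamma:D\subseteq\|\psi\|\}$. For $x\in X$, list the sets $t(D)$ with $x\in D$ in increasing order, without repetition. By the truth conditions this is a branch $c(x)$, running from $t(X)$ to $t(\{x\})$.

Consider the prefix of $c(x)$ that ends in $t(D)$, where $x\in D$, and let $y\in D$. Each ball containing $x$ or $y$ either includes $D$ or lies in $D$. Hence $c(y)$ has the same prefix. Since $t(D)=\bigcap_{y\in D}t(\{y\})$, the branches $c(x)$ form a tree. Its root $t(X)$ omits $\neg\varphi$.

Conversely, give a tree $Z$ the prefix ultrametric. Make a variable true at a branch when it lies in the last entry. We show by induction that the same holds for every subformula $\psi$. Once it holds for $\psi$, the tree property shows that the ball with prefix $(t_0,\dots,t_j)$ lies in $\|\psi\|$ exactly when $\psi\in t_j$. So (3) gives the step for contractionals, and the Boolean steps are immediate. As $\neg\varphi\notin t_0$, some last entry contains $\varphi$. ∎

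**Proof of Theorem 7.1.**

*From (a) to (b).* We check that the axioms lie in every point $m$. Axiom (A1) holds because $m\div\alpha$ is a theory, and (A2) holds by (C1⁺). Axioms (A3) and (A6) follow from Lemma 6.2(a) and (c).

Moreover, $[\alpha|\alpha]\in m$ exactly when $\alpha\in\Lambda$. This gives (A4) and, with (F⁺), (A5). It also shows that $\neg[\alpha|\alpha]$ is a law whenever it lies in one point, which gives (A7). Both rules preserve laws.

*From (b) to (a).* Let $\varphi$ be unprovable. Below, $m$ ranges over maximal theories containing all theorems of **W**, and $T\div\alpha=\{\beta:[\beta|\alpha]\in T\}$.

By (A1), (A2) and the rules, each $m\div\gamma$ is a theory that contains all theorems and is included in $m$. Axioms (A3) and (A4) give
$$\alpha\notin m\div\gamma\ \Longrightarrow\ m\div\gamma\subseteq m\div\alpha,\tag{4}$$
$$\{\alpha:[\alpha|\alpha]\in m\}=\bigcap_\gamma\,(m\div\gamma).\tag{5}$$

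For fixed $m$, the sets $m\div\gamma$ form a chain. Otherwise two of them contain sentences $\alpha$ and $\beta$, respectively, that the other omits. By (4), both sets lie in $m\div(\alpha\wedge\beta)$, which then contains $\alpha\wedge\beta$. By (5), both sets contain $\alpha\wedge\beta$, a contradiction.

Choose $m_0$ with $\varphi\notin m_0$, and let $\Lambda_0\subseteq m_0$ be the theory (5) for $m_0$. If $\alpha\in\Lambda_0$, then $[\alpha|\alpha]\in\Lambda_0$ by (A4) and (A6). If $\alpha\notin\Lambda_0$, then $\neg[\alpha|\alpha]\in\Lambda_0$ by (A7). Hence the set (5) equals $\Lambda_0$ for every $m\supseteq\Lambda_0$.

Take as states the theories $m\div\gamma$ with $m\supseteq\Lambda_0$. Their laws are the members of $\Lambda_0$. By (A6),
$$(m\div\gamma)\div\alpha=(m\div\gamma)\cap(m\div\alpha),$$
and this is again a state by the chain property. Postulates (CT) and (C1⁺) are now immediate. Postulate (C2⁺) follows from (4), and (C3⁺) from (5).

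For $\alpha\in\Lambda_0$, axioms (A2) and (A5) give $m\div\alpha=m$. This proves (F⁺). It also shows that every $m\supseteq\Lambda_0$ is a state, which proves (Acc). We have built a withdrawal space in which $\varphi$ is not a law.

*The remaining implications.* Theorem 6.5 shows that (c) implies (b). Statement (b) implies (d), because the balls of a finite model form a ball space. Finally, (d) implies (c) by Lemma A.1 applied to $\neg\varphi$. ∎

**Proof of Theorem 7.2.** PSPACE is closed under complement. By Theorem 7.1, it therefore suffices to treat satisfiability in ultrametric models.

*Upper bound.* Call a strictly increasing sequence $s=(t_0,\dots,t_j)$ of subsets of $\Gamma$ *good* if one of the following holds:

- $s$ is a branch;
- $t_j\neq\Gamma$, and for every $\psi\in\Gamma\setminus t_j$ there is $t\supsetneq t_j$ such that $\psi\notin t$ and $(s,t)$ is good.

In a tree, every non-empty prefix of a branch is good, by downward induction on its length. Conversely, let $(t_0)$ be good. Let $Z$ consist of the branches starting with $t_0$ whose non-empty prefixes are all good. By downward induction, each sequence $(t_0,\dots,t_j)$ whose non-empty prefixes are all good extends to a member of $Z$. For any given $\psi\in\Gamma\setminus t_j$, this member can be chosen with a last entry omitting $\psi$. Thus $Z$ is a tree.

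By Lemma A.1, $\varphi$ is satisfiable exactly when some good $(t_0)$ omits $\neg\varphi$. The recursion defining goodness has depth at most $|\Gamma|+1$, and each call cycles through sentences and subsets of $\Gamma$. It runs in polynomial space.

*Lower bound.* Take a quantified Boolean formula $Q_1p_1\dots Q_np_n\,\theta$. After adding a dummy variable, we may assume $Q_1=\forall$. Let $\chi$ be the conjunction of $\theta$ with all sentences
$$\neg[\ell|\ell]\qquad\text{and}\qquad \ell'\to[\ell'|\ell],$$
where $\ell$ is a literal over a universally quantified $p_i$, and $\ell'$ is a literal over some $p_j$ with $j<i$. We show that the quantified formula is true exactly when $[\chi|p_1]$ is satisfiable.

Suppose that the quantified formula is true. Let $X$ be the set of plays of a winning existential strategy, with the prefix ultrametric. For $x\in X$ and universal $p_i$, the plays agreeing with $x$ before position $i$ form a ball containing both values of $p_i$. This ball witnesses $[\ell'|\ell]$ for every earlier literal $\ell'$ true at $x$. It also shows that $\|\ell\|\ne X$, so $\neg[\ell|\ell]$ holds. Hence $\chi$ is true throughout $X$, and the ball $X$ witnesses $[\chi|p_1]$.

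Conversely, let $[\chi|p_1]$ be true at some element of a model. Then $\chi$ is true there, so no literal over a universal variable is true everywhere. In particular, there is a ball $D\subseteq\|\chi\|$ that contains an element $x$ falsifying $p_1$, but $D$ need not contain both values of $p_1$. We therefore use the sentence
$$\varphi=p_1\wedge[\chi|p_1]$$
for the reduction, in place of $[\chi|p_1]$. The model in the preceding paragraph satisfies $\varphi$ at every play beginning with $p_1$ true. If $\varphi$ is satisfied, the witnessing ball $D\subseteq\|\chi\|$ does contain both values of $p_1$.

Now let $y\in D$, let $p_i$ be universal with $i>1$, and let $\ell$ be the literal over $p_i$ that is true at $y$. For each $j<i$, the sentence $\chi$ supplies a ball containing $y$ on which $p_j$ is constant and which is not included in $\|\ell\|$. On the smallest of these balls, $E$, the variables $p_1,\dots,p_{i-1}$ are constant and $p_i$ takes both values. The balls $D$ and $E$ meet, and $p_1$ is constant only on $E$, so $E\subseteq D$.

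The existential player can thus keep the play equal to an initial segment of the valuation of some element of $D$. She copies that element at her own moves and changes to another when a universal move requires it. Since $D\subseteq\|\theta\|$, she wins. Hence the quantified formula is true exactly when $\varphi$ is satisfiable. The sentence $\varphi$ has polynomial size and nesting depth two, and its contractionals have only literals as second arguments. ∎
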